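\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\def\E{\mathcal{E}}
\def\F{\mathcal{F}}
\def\Hc{\mathcal{H}}
\def\J{\mathcal{J}}
\def\M{\mathcal{M}}
\def\Pc{\mathcal{P}}
\def\R{\mathbb{R}}
\def\e{\varepsilon}
\def\h{\mathsf{h}}
\def\UOT{\mathrm{UOT}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Entropic UOT without duality]{Homogeneous formulations of entropic unbalanced optimal transport without duality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{49Q22, 28A33}
\keywords{unbalanced optimal transport, entropic regularisation, marginal perspective cost}

\begin{document}

\begin{abstract}
Buze and Duong showed that the entropy-regularised unbalanced optimal transport problem has a homogeneous formulation and an extended space formulation. Their proof passes through a reverse problem, a dual problem and a dual description of the marginal perspective cost. We give a direct proof which rests on the inequality of arithmetic and geometric means and on $\log u\le u-1$. It uses no duality and no topology, applies to every measurable cost bounded from below, and covers vanishing radial components. We also revisit their convergence theorem for the regularisation on the extended space. That theorem needs a hypothesis on the reference measure, and we give a short proof under explicit assumptions.
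\end{abstract}

\maketitle

\section{Introduction}

Let $\mu_0,\mu_1$ be finite nonnegative measures on a complete separable metric space $X$, and let $c$ be a cost on $X\times X$. Writing $\F$ for the Kullback--Leibler (KL) divergence and $\gamma_0,\gamma_1$ for the marginals of a plan $\gamma$, the unbalanced optimal transport problem reads
\[
\UOT(\mu_0,\mu_1)=\inf_{\gamma}\Big\{\sum_{i=0,1}\F(\gamma_i\mid\mu_i)+(c,\gamma)\Big\},\qquad (c,\gamma):=\int c\,d\gamma .
\]
Adding $\e\F(\gamma\mid\nu_X)$ to the functional, for a finite reference measure $\nu_X$ on $X\times X$, gives the regularisation \emph{on the original space}, whose value is denoted by $\UOT_{X,\e}(\mu_0,\mu_1)$.

Liero, Mielke and Savar\'e \cite[Section~5]{LMS18} rewrote the unregularised problem as a linear problem for measures on $Y\times Y$, where $Y:=X\times\R_+$ and $\R_+:=[0,\infty)$. The main result of Buze and Duong \cite[Theorems~3.8 and~3.10]{BD23} does the same for $\UOT_{X,\e}$, with a third radial variable and the cost
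\[
H_\e=s_0+s_1+\e s_2-(2+\e)\,T,\qquad T:=\big(e^{-c}s_0s_1s_2^{\e}\big)^{\frac1{2+\e}}.
\]

Following \cite{LMS18}, they bound the homogeneous functional from above by a reverse functional and from below by a dual functional. This requires the reverse formulation \cite[Proposition~3.4]{BD23}, strong duality from the Fenchel--Rockafellar theorem on a space of measures \cite[Proposition~3.5]{BD23}, and a dual representation of $H_\e$ from a second use of that theorem \cite[Lemma~3.7]{BD23}. For the passage to the extended space they refer to the proof of \cite[Theorem~5.8]{LMS18}.

Our purpose is to replace this argument by one estimate. If $\eta$ is a competitor on the extended space, then the spatial marginal of $T\eta$ is a competitor for the original problem, and the inequality of arithmetic and geometric means (AM--GM) shows that it costs no more than $\eta$. The estimate is \eqref{key} below.

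\subsection*{Outline of the paper and its contributions}
Section~\ref{sec:form} introduces the three functionals to be compared. The main theorem is proved in Section~\ref{sec:X}, using only basic integration theory and the Lebesgue--Radon--Nikodym theorem. The standing assumptions of \cite{BD23}, that $X$ is a compact subset of $\R^n$ and $c$ is lower semicontinuous, are not needed. The proof includes the case $\e=0$, which is the KL case of the corresponding identities in \cite[Theorems~5.5 and~5.8]{LMS18}.

Section~\ref{sec:Y}, on which the main theorem does not depend, treats the other principal result of \cite{BD23}: the convergence as $\e\to0$ of the regularisation \emph{on the extended space}.

\subsection*{Earlier work}
The cost $H_\e$ and the statement of the main theorem are due to \cite{BD23}. The dual problem used there comes from \cite{CPSV18a}. Steps~1 and~2 of our proof are the standard easy comparisons of \cite{LMS18,BD23}. The reading of the perspective cost as an optimal local rescaling of mass is also known; see \cite{SPV22}, and the treatment of the unregularised problem through semi-couplings in \cite{Pey25}. Semi-couplings were introduced in \cite{CPSV18b} and are compared with plans on the cone in \cite{SS24}. What we add is Step~3. It bounds the transport cost and all three entropies of the rescaled plan at once, with no dual potentials, measurable selection or disintegration. Section~\ref{sec:Y} uses the block approximation of \cite{CDPS17}, along the lines of \cite[Section~5]{Nut21}, and the rescaling of \cite[Section~5.2]{LMS18}.

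\subsection*{Comment on the statements}
The manuscript \cite{BD23} is announced as preliminary, and three points in it need to be made precise.
\begin{enumerate}
\item Where a radial variable vanishes or $c=+\infty$, we define $H_\e$ by the closed formula above. See Remark~\ref{rem:H}.
\item The unused mass of $\nu_X$ has weight $\e$ in the reverse functional of \cite{BD23}, but weight $1$ in Theorems~3.8 and~3.10 there. We prove the result with weight $\e$ for every $\e$. We then deduce it with weight $1$ for $\e\le1$; that version is false for $\e>1$.
\item The convergence in \cite[Theorem~3.17]{BD23} is asserted for an ``appropriate'' reference measure, which is not specified. It fails for arbitrary ones. See Remark~\ref{rem:counter}.
\end{enumerate}

\section{Unbalanced optimal transport and its formulations}\label{sec:form}

We write $\M(\cdot)$ for finite nonnegative measures, $\Pc(\cdot)$ for probability measures, and $|\mu|$ for the total mass of $\mu$. Fix $\mu_0,\mu_1\in\M(X)$, $\nu_X\in\M(X^2)$, $\e\ge0$, and a measurable cost $c\colon X^2\to(-\infty,+\infty]$ bounded from below. Until Section~\ref{sec:Y}, $X$ may be any measurable space.

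We treat the regularising term as a third marginal penalty. For $x=(x_0,x_1)\in X^2$ set
\[
\pi^0(x):=x_0,\quad \pi^1(x):=x_1,\quad \pi^2(x):=x,\qquad \mu_2:=\nu_X,\qquad (w_0,w_1,w_2):=(1,1,\e),
\]
and
\[
\gamma_j:=\pi^j_\#\gamma,\qquad W:=\sum_jw_j=2+\e,\qquad M:=\sum_jw_j|\mu_j| .
\]
The index $j$ runs over $\{0,1,2\}$ if $\e>0$. If $\e=0$, the index $2$ is omitted everywhere. A function on the target of $\pi^j$ is regarded as a function of $x$ by composition with $\pi^j$.

\subsection{Static primal formulation}
Let $F(u):=u\log u-u+1$, with $F(0)=1$. Put $\F(\gamma\mid\mu):=\int F(\sigma)\,d\mu$ if $\gamma=\sigma\mu$, and $\F(\gamma\mid\mu):=+\infty$ if $\gamma\not\ll\mu$. Then
\[
\UOT_{X,\e}(\mu_0,\mu_1):=\inf_{\gamma\in\M(X^2)}\E_\e(\gamma),\qquad
\E_\e(\gamma):=\sum_jw_j\F(\gamma_j\mid\mu_j)+(c,\gamma),
\]
and $\UOT_{X,0}=\UOT$. Call $\gamma$ \emph{admissible} if $\gamma_j=\sigma_j\mu_j$ for every $j$, with densities $\sigma_j$ that we choose finite everywhere. All other plans have infinite energy. For admissible $\gamma$ each $\sigma_j$ is positive $\gamma$-a.e., so
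\[
U:=\Big(e^{c}\prod_j\sigma_j^{w_j}\Big)^{1/W}\in(0,+\infty]
\]
is defined $\gamma$-a.e.

\begin{lemma}
Every admissible $\gamma$ satisfies
\begin{equation}\label{E}
\E_\e(\gamma)=M+W\int(\log U-1)\,d\gamma .
\end{equation}
\end{lemma}
\begin{proof}
We have $\F(\gamma_j\mid\mu_j)=|\mu_j|+\int(\log\sigma_j-1)\,d\gamma$. The negative parts of $\log\sigma_j$ and of $c$ are $\gamma$-integrable, because $u\log u$ and $c$ are bounded from below and the measures are finite. Hence the integrals can be added.
\end{proof}

\subsection{Homogeneous formulation}
For $x\in X^2$ and $s=(s_j)_j$ with $s_j\in\R_+$, let
\[
T(x,s):=\Big(e^{-c(x)}\prod_js_j^{w_j}\Big)^{1/W},\qquad H_\e(x,s):=\sum_jw_js_j-W\,T(x,s).
\]
Given $\gamma\in\M(X^2)$, take the Lebesgue decompositions $\mu_j=\rho_j\gamma_j+\mu_j^\perp$ and write $\rho=(\rho_j)_j$. The homogeneous functional is
\[
\Hc_\e(\gamma):=\int H_\e(x,\rho(x))\,d\gamma+\sum_jw_j|\mu_j^\perp| .
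\]

\begin{remark}\label{rem:H}
This $H_\e$ is the regularised marginal perspective cost of \cite{BD23}, where $s_2$ is called $S$. Indeed, if $T>0$ and $R(u):=u-\log u-1$, then
\[
t\Big(\sum_jw_jR(s_j/t)+c\Big)=H_\e+W\,T\,F(t/T),\qquad t>0,
\]
and the minimum $H_\e$ is attained at $t=T$. If $T=0$, our value $\sum_jw_js_j$ corresponds to allowing $t=0$, with the usual conventions $0\cdot R(u/0)=u$ and $0\cdot\infty=0$. Assigning the value $+\infty$ there would make the last equality in Theorem~\ref{thm:main} false, for example when $\mu_0=0\ne\mu_1$.
\end{remark}

\subsection{Extended space homogeneous formulation}
Fix $p>0$. A finite nonnegative measure $\eta$ in the variables $(x,s)$ has homogeneous marginals $\h^p_j\eta:=\pi^j_\#(s_j^p\eta)$, where $\pi^j$ acts on the variable $x$. Define
\[
S^p_\le:=\{\eta\mid \h_j^p\eta\le\mu_j\text{ for all }j\},\qquad
S^p_=:=\{\eta\mid \h_j^p\eta=\mu_j\text{ for all }j\}.
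\]
With $H^\e_p(x,s):=H_\e(x,(s_j^p)_j)$, the extended functional on $S^p_\le$ is
\[
\J_\e(\eta):=(H_p^\e,\eta)+\sum_jw_j|\mu_j-\h_j^p\eta| .
\]
The change of variables $s_j\mapsto s_j^p$ reduces everything to $p=1$. We take $p=1$ in all proofs and drop it from the notation. Since $0\le T\le C\sum_js_j$ for a constant $C$, the function $T$ is integrable for every $\eta\in S_\le$. Collecting the linear terms gives
\begin{equation}\label{J}
\J_\e(\eta)=M-W\int T\,d\eta,\qquad\text{and likewise}\qquad
\Hc_\e(\gamma)=M-W\int T(x,\rho(x))\,d\gamma .
\end{equation}

\section{Entropic regularisation}

\subsection{Regularisation on the original space}\label{sec:X}

\begin{theorem}[cf.\ {\cite[Theorems~3.8 and~3.10]{BD23}}]\label{thm:main}
For every $\e\ge0$ and $p>0$,
\[
\UOT_{X,\e}(\mu_0,\mu_1)=\inf_{\gamma\in\M(X^2)}\Hc_\e(\gamma)
=\inf_{\eta\in S^p_\le}\J_\e(\eta)=\inf_{\eta\in S^p_=}(H^\e_p,\eta).
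\]
\end{theorem}

\begin{proof}
We show that each of the four quantities is at least the next, and that the last is at least the first.

\emph{Step 1: from the primal to the homogeneous functional.} If $\gamma$ is admissible, then $\gamma$-a.e.\ we have $\rho_j=1/\sigma_j$, and hence $T(x,\rho(x))=1/U$. Since $\log U-1\ge-1/U$, formulae \eqref{E} and \eqref{J} give $\E_\e(\gamma)\ge\Hc_\e(\gamma)$.

\emph{Step 2: lifting.} For any $\gamma$, the measure $\eta:=(x,\rho(x))_\#\gamma$ satisfies $\h_j\eta=\rho_j\gamma_j\le\mu_j$ and $\J_\e(\eta)=\Hc_\e(\gamma)$.

Next, given any $\eta\in S_\le$, regard $d_j:=\mu_j-\h_j\eta$ as a measure on $X^2$, placing it on the diagonal if $j=0,1$. Let $e_j$ be the $j$th unit vector in the variables $s$. Then $\eta':=\eta+\sum_jd_j\otimes\delta_{e_j}$ belongs to $S_=$. As $T(x,e_j)=0$, formula \eqref{J} gives $(H_\e,\eta')=\J_\e(\eta')=\J_\e(\eta)$.

\emph{Step 3: projecting.} Given $\eta\in S_=$, let $\gamma\in\M(X^2)$ be the $x$-marginal of $T\eta$. If $\mu_j(A)=0$, then $s_j$, and therefore $T$, vanishes $\eta$-a.e.\ on $\{\pi^j(x)\in A\}$. So $\gamma_j(A)=0$, and $\gamma$ is admissible. On $\{T>0\}$ the cost $c$ is finite and cancels in the product $UT$. By AM--GM,
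\begin{equation}\label{key}
\int U\,d\gamma=\int_{\{T>0\}}\prod_j(\sigma_js_j)^{w_j/W}d\eta
\le\sum_j\frac{w_j}{W}\int\sigma_js_j\,d\eta
=\sum_j\frac{w_j}{W}\int\sigma_j\,d\mu_j=|\gamma| .
\end{equation}
Thus $\int\log U\,d\gamma\le\int(U-1)\,d\gamma\le0$. By \eqref{E} and \eqref{J},
\[
\E_\e(\gamma)\le M-W|\gamma|=M-W\int T\,d\eta=(H_\e,\eta).\qedhere
\]
\end{proof}

\begin{remark}
The proof transfers minimisers in both directions. If $\eta$ is optimal in $S_=$, then the $x$-marginal of $T\eta$ minimises $\E_\e$. If $\gamma$ minimises $\E_\e$, then its lift is optimal. In that case equality holds in Step~1, which gives the familiar optimality condition $\prod_j\sigma_j^{w_j}=e^{-c}$ $\gamma$-a.e.
\end{remark}

\subsubsection{The weight of the unused reference mass}
The functionals printed in \cite[Theorems~3.8 and~3.10]{BD23} are
\[
\widetilde\Hc_\e(\gamma):=\Hc_\e(\gamma)+(1-\e)|\mu_2^\perp|,\qquad
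\widetilde\J_\e(\eta):=\J_\e(\eta)+(1-\e)|\mu_2-\h^p_2\eta| .
\]
For $\e>1$ they can give the wrong value. If $\mu_0=\mu_1=0\ne\nu_X$, then $\UOT_{X,\e}=\e|\nu_X|$, while $\widetilde\Hc_\e(0)=\widetilde\J_\e(0)=|\nu_X|$. For small $\e$, the regime considered in \cite{BD23}, the difference is harmless.

\begin{prop}
For $0<\e\le1$, Theorem~\ref{thm:main} also holds with $\widetilde\Hc_\e,\widetilde\J_\e$ in place of $\Hc_\e,\J_\e$.
\end{prop}
\begin{proof}
The added terms are nonnegative, and $\widetilde\J_\e=\J_\e$ on $S_=$. It remains to show that $\inf\widetilde\Hc_\e\le\Hc_\e(\gamma)$ for each $\gamma$. For $\tau>0$ put $\gamma^\tau:=\gamma+\tau\nu_X$. Since $\nu_X\ll\gamma^\tau$, the added term vanishes at $\gamma^\tau$. Let $n_j$ be the density of the absolutely continuous part of $\pi^j_\#\nu_X$ with respect to $\gamma_j$. Off a $\gamma_j$-null set we have $\mu_j=\rho_j\gamma_j$ and $\gamma_j^\tau=(1+\tau n_j)\gamma_j$. So the densities associated with $\gamma^\tau$ are $\rho_j^\tau=\rho_j/(1+\tau n_j)$ $\gamma$-a.e. By \eqref{J}, the inequality $\gamma^\tau\ge\gamma$ and monotone convergence,
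\[
\widetilde\Hc_\e(\gamma^\tau)\le M-W\int T(x,\rho^\tau(x))\,d\gamma\longrightarrow\Hc_\e(\gamma)\qquad\text{as }\tau\downarrow0.\qedhere
\]
\end{proof}

\subsection{Regularisation on the extended space}\label{sec:Y}

Now let $X$ be a complete separable metric space. In this subsection $T$, $S^p_=$ and $H_p:=H_p^0$ are the objects of Section~\ref{sec:form} with $\e=0$, so that plans $\alpha$ live on $Y\times Y$. Their ordinary marginals on $Y$ are denoted by $\alpha_0,\alpha_1$. Put $m:=|\mu_0|+|\mu_1|$, $s_*:=m^{1/p}$ and $Y_*:=X\times[0,s_*]$. Let $\overline S{}^p_=$ be the set of probability measures in $S^p_=$ concentrated on $Y_*\times Y_*$. For $\nu_Y\in\Pc(Y\times Y)$ and $\e>0$, the second regularisation in \cite{BD23} is
\[
\UOT_{Y,\e}(\mu_0,\mu_1):=\inf_{\alpha\in\overline S{}^p_=}\big\{(H_p,\alpha)+\e\F(\alpha\mid\nu_Y)\big\}.
\]
Finite entropy means that the density $f$ exists and $f\log^+f$ is integrable. Hence, for any constant $C$,
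\begin{equation}\label{dom}
\alpha\le C\beta\ \text{ and }\ \F(\beta\mid\nu_Y)<\infty\quad\Longrightarrow\quad\F(\alpha\mid\nu_Y)<\infty .
\end{equation}

The convergence proof in \cite{BD23} applies the balanced theory of \cite{Nut21} to the marginals of an optimal plan $\overline\alpha$. In that theory the reference measure is their product. We use the following weaker hypothesis.
\begin{itemize}
\item[(A)] For every $\tau>0$ there is $\alpha\in\overline S{}^p_=$ with $(H_p,\alpha)<\UOT(\mu_0,\mu_1)+\tau$ and $\F(\alpha_0\otimes\alpha_1\mid\nu_Y)<\infty$.
\end{itemize}

\begin{theorem}[cf.\ {\cite[Theorem~3.17]{BD23}}]\label{thm:conv}
For every $\nu_Y\in\Pc(Y\times Y)$,
\begin{equation}\label{limit}
\lim_{\e\downarrow0}\UOT_{Y,\e}(\mu_0,\mu_1)
=\inf\big\{(H_p,\alpha)\mid\alpha\in\overline S{}^p_=,\ \F(\alpha\mid\nu_Y)<\infty\big\}\ge\UOT(\mu_0,\mu_1).
\end{equation}
If $e^{-c}$ is continuous and {\rm(A)} holds, then the limit equals $\UOT(\mu_0,\mu_1)$.
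\end{theorem}

The continuity assumption allows infinite costs. In particular it covers the Hellinger--Kantorovich cost, for which $e^{-c}=\cos^2(\min\{\mathsf d,\pi/2\})$, where $\mathsf d$ is the metric of $X$.

\begin{proof}
Since $\F\ge0$, the limit is an infimum over $\e>0$. Exchanging it with the infimum over $\alpha$ gives the equality in \eqref{limit}. The inequality follows from Theorem~\ref{thm:main} with $\e=0$.

Now take $\alpha$ as in (A). Let $Q_n$ be the finite partition of $Y_*$ generated by the first $n$ sets of a countable base. Write $\alpha_i^A$ for the normalised restriction of $\alpha_i$ to $A$, and set
\[
\alpha^n:=\sum_{A,B\in Q_n}\alpha(A\times B)\,\alpha_0^A\otimes\alpha_1^B ,
\]
omitting terms with $\alpha(A\times B)=0$. This plan has marginals $\alpha_0,\alpha_1$, so it lies in $\overline S_=$. It is bounded by a multiple of $\alpha_0\otimes\alpha_1$, so it has finite entropy by \eqref{dom}. Moreover $(H,\alpha^n)=(H^{(n)},\alpha)$, where $H^{(n)}$ equals on $A\times B$ the mean of $H$ under $\alpha_0^A\otimes\alpha_1^B$. The cells containing a given point shrink to that point, and $H$ is bounded and continuous on $Y_*\times Y_*$. By dominated convergence $(H,\alpha^n)\to(H,\alpha)$. The infimum in \eqref{limit} is therefore less than $\UOT(\mu_0,\mu_1)+\tau$, for every $\tau>0$.
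\end{proof}

Hypothesis (A) can be checked without knowing an optimal plan. For a nonzero measure $\mu$ write $\hat\mu:=\mu/|\mu|$, and let $\lambda$ be the uniform distribution on $[0,s_*]$.

\begin{prop}
If $\mu_0,\mu_1\ne0$ and $\F(\hat\mu_0\otimes\lambda\otimes\hat\mu_1\otimes\lambda\mid\nu_Y)<\infty$, then {\rm(A)} holds.
\end{prop}
\begin{proof}
After the reduction to $p=1$, the measure $\lambda$ has a positive continuous density on $(0,m)$. By Theorem~\ref{thm:main} there is $\alpha\in S_=$ with
\begin{equation}\label{near}
m-2\int T\,d\alpha<\UOT(\mu_0,\mu_1)+\tau .
\end{equation}
We modify $\alpha$ three times, keeping \eqref{near} and the homogeneous marginals.

First, let $\alpha'$ be the restriction of $(1-\frac1n)\alpha$ to $\{s_0s_1>0,\ \frac1n\le s_0/s_1\le n\}$. Since $T=0$ where $s_0s_1=0$, the measure $\alpha'$ satisfies \eqref{near} for large $n$. The defects $d_i:=\mu_i-\h_i\alpha'\ge\mu_i/n$ are nonzero. Replace $\alpha$ by
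\[
\alpha'+\hat d_0\otimes\delta_{|d_0|}\otimes\hat d_1\otimes\delta_{|d_1|}\in S_= .
\]
Now $s_0/s_1$ is bounded away from $0$ and $\infty$.

Second, put $\theta:=(s_0+s_1)/m$ and replace $\alpha$ by $(x,s/\theta)_\#(\theta\alpha)$. This preserves the integral of every function that is $1$-homogeneous in $s$. The result is a probability measure concentrated on $\{s_0+s_1=m\}$. By the bound on the ratio, there is $a>0$ with $s_i\in[2a,m-2a]$ almost surely. In particular, the law of $x_i$ is at most $\mu_i/(2a)$.

Third, add to $s_0$ and $s_1$ independent noises, uniform on $[-r,r]$, with $0<r<a$. They have mean zero, so the new plan lies in $\overline S_=$. It satisfies \eqref{near} for small $r$, by dominated convergence. Its marginals obey
\[
\alpha_i\le\frac1{4ar}\,\mu_i\otimes\mathrm{Leb}|_{[a,m-a]}\le C\,\hat\mu_i\otimes\lambda ,
\]
and \eqref{dom} gives (A).
\end{proof}

\begin{remark}\label{rem:counter}
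Neither assumption in the last sentence of Theorem~\ref{thm:conv} can simply be dropped. In both examples below $p=1$ and $\UOT(\mu_0,\mu_1)=0$.

Let $X$ be a point, $c=0$, $|\mu_0|=|\mu_1|=1$ and $\nu_Y=\frac12(\delta_{(2,0)}+\delta_{(0,2)})$. The only competitor with finite entropy is $\nu_Y$, so $\UOT_{Y,\e}=2$ for all $\e>0$.

Let $X=[0,1]$, $\mu_i=\mathrm{Leb}$, $c=\mathbf 1_{\{x_0\ne x_1\}}$ and $\nu_Y=(\mathrm{Leb}\otimes\delta_1)^{\otimes2}$. The cost is lower semicontinuous, and the diagonal plan gives (A). But $H=2-2e^{-1/2}$ holds $\nu_Y$-a.e., so $\UOT_{Y,\e}=2-2e^{-1/2}$ for all $\e>0$.
\end{remark}

\section{Outlook}
Step~3 uses neither the form of the maps $\pi^j$ nor the values of the positive weights $w_j$. It therefore applies unchanged to any finite family of KL penalties on images of the plan, such as multi-marginal problems or penalties of unequal strength. The cancellation in \eqref{key} is specific to the KL divergence, which is the setting of \cite[Theorems~3.8 and~3.10]{BD23}. We have not treated the general entropies of \cite{LMS18}, nor the convergence rates conjectured in \cite{BD23}.

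\begin{thebibliography}{CPSV18b}

\bibitem[CDPS17]{CDPS17}
G.~Carlier, V.~Duval, G.~Peyr\'e and B.~Schmitzer,
\emph{Convergence of entropic schemes for optimal transport and gradient flows},
SIAM J. Math. Anal. \textbf{49} (2017), 1385--1418.

\bibitem[CPSV18a]{CPSV18a}
L.~Chizat, G.~Peyr\'e, B.~Schmitzer and F.-X.~Vialard,
\emph{Scaling algorithms for unbalanced optimal transport problems},
Math. Comp. \textbf{87} (2018), 2563--2609.

\bibitem[CPSV18b]{CPSV18b}
L.~Chizat, G.~Peyr\'e, B.~Schmitzer and F.-X.~Vialard,
\emph{Unbalanced optimal transport: dynamic and Kantorovich formulations},
J. Funct. Anal. \textbf{274} (2018), 3090--3123.

\bibitem[LMS18]{LMS18}
M.~Liero, A.~Mielke and G.~Savar\'e,
\emph{Optimal entropy-transport problems and a new Hellinger--Kantorovich distance between positive measures},
Invent. Math. \textbf{211} (2018), 969--1117.

\bibitem[Nut21]{Nut21}
M.~Nutz,
\emph{Introduction to entropic optimal transport},
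lecture notes, Columbia University, 2021 (revised 2022).

\bibitem[SPV22]{SPV22}
T.~S\'ejourn\'e, G.~Peyr\'e and F.-X.~Vialard,
\emph{Unbalanced optimal transport, from theory to numerics},
arXiv:2211.08775 (2022).

\bibitem[BD23]{BD23}
M.~Buze and M.~H.~Duong,
\emph{Entropic regularisation of unbalanced optimal transportation problems},
arXiv:2305.02410 (2023).

\bibitem[SS24]{SS24}
G.~Savar\'e and G.~E.~Sodini,
\emph{A relaxation viewpoint to unbalanced optimal transport: duality, optimality and Monge formulation},
arXiv:2401.00542 (2024).

\bibitem[Pey25]{Pey25}
G.~Peyr\'e,
\emph{Optimal transport for machine learners},
arXiv:2505.06589 (2025).

\end{thebibliography}

\end{document}
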